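# A SHORT PROOF, BY AVERAGING, OF STRONG CONVERGENCE TO A COMMON SOLUTION OF MINIMIZATION, EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramatebele, Sangago and Tufa proved that a viscosity scheme in a Hilbert space converges strongly to a common solution, when one exists, of a smooth convex minimization problem, a generalized equilibrium problem and the fixed point problem of a directed nonexpansive mapping. We give a short proof of their theorem. The squared error is asymptotically bounded by an affine function of a weighted mean of the iterates, and a telescoping inequality shows that the weak cluster points of these means are solutions. Consecutive iterates are never compared. We keep the original conditions on the viscosity weights, but the other three parameter sequences need only converge to admissible limits and need not have bounded variation.

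**Keywords:** viscosity approximation; nonlinear ergodic theorem; generalized equilibrium problem; gradient projection; directed nonexpansive mapping.

**2020 AMS Subject Classification:** 47H09, 47H10, 47H25, 47J25.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and its set of fixed points is written $\operatorname{Fix}(T)$. It is *directed nonexpansive* [15] if, in addition, $\operatorname{Fix}(T)\ne\emptyset$ and

$$\|Tx-p\|^2+\|x-Tx\|^2\le\|x-p\|^2\qquad(x\in C,\ p\in \operatorname{Fix}(T)).\tag{1.1}$$

For $\alpha>0$, a mapping $B:C\to H$ is *$\alpha$-inverse strongly monotone* if $\langle x-y,Bx-By\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y\in C$.

Given a convex function $g:C\to\mathbb R$, a bi-function $\phi:C\times C\to\mathbb R$ and a directed nonexpansive mapping $S$, one looks for a fixed point of $S$ that lies both in the set $U$ of minimizers of $g$ and in

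$$EP(\phi,B)=\{z\in C:\ \phi(z,y)+\langle y-z,Bz\rangle\ge0\ \text{ for all }y\in C\}.$$

Moudafi's viscosity method [12] uses a contraction $f$ to select one solution of such a problem. In 2012, Tian and Liu [19] applied it to minimization together with an equilibrium problem. In 2020, Yazdi [23] included the mapping $B$, and in 2025, Sangago et al. [15] included $S$. In 2026, Ramatebele, Sangago and Tufa [14] studied the scheme

$$\begin{cases}x_1\in C,\\ \phi(z_n,y)+\frac1{r_n}\langle y-z_n,z_n-x_n\rangle+\langle y-z_n,Bx_n\rangle\ge0\quad\text{for all }y\in C,\\ w_n=\alpha_nx_n+(1-\alpha_n)P_C(z_n-\lambda_n\nabla g(z_n)),\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Sw_n,\end{cases}\tag{1.2}$$

where $z_n\in C$, $P_C$ is the metric projection and $\nabla g$ is $L$-Lipschitz. Their Theorem 3.1 gives strong convergence under the standing assumptions of Section 3, provided that

$$\beta_n\in(0,1],\qquad\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\sum|\beta_{n+1}-\beta_n|<\infty,\tag{1.3}$$

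and

$$\begin{gathered}\alpha_n\in(0,1],\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\qquad r_n\in[a,b]\subset(0,2\alpha),\\ \lambda_n\in(0,2/L),\quad\lambda_n\to2/L,\\ \sum\big(|\alpha_{n+1}-\alpha_n|+|r_{n+1}-r_n|+|\lambda_{n+1}-\lambda_n|\big)<\infty.\end{gathered}\tag{1.4}$$

(They express the conditions on $\lambda_n$ through $\gamma_n=(2-\lambda_nL)/4$.)

The scheme has the form $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)W_nx_n$ with nonexpansive mappings $W_n$. There are two established ways to treat such iterations.

The first is that of Wittmann [20], Xu [22] and Aoyama et al. [2]. One bounds $W_{n+1}-W_n$ summably, deduces $\|x_{n+1}-x_n\|\to0$, shows that the residuals vanish, and applies the demiclosedness principle. The proof in [14] follows this plan, with a separate residual estimate for each of the three problems.

The second is the subsequence method of Maingé [11]; see Aoyama and Kohsaka [3] and, recently, Sulaver [17]. It needs no variation condition on $\beta_n$, but it requires the mappings to be strongly quasi-nonexpansive uniformly in $n$. This can fail when $\lambda_n\to2/L$, and Remark 3.4 shows that the variation condition on $\beta_n$ cannot be dropped here.

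We take another route, in which no increment or residual of the iterates is estimated. We introduce a running mean $m_n$ of the iterates, and two scalar recursions then prove the theorem. Pointwise convergence of $W_n$ suffices, so all the series conditions in (1.4) become unnecessary.

The idea of locating cluster points of means by telescoping comes from the ergodic theorems of Baillon [4] and Brézis and Browder [8]. Akatsuka et al. [1] used it to obtain weak convergence of Cesàro means for pointwise convergent sequences of mappings. Shioji and Takahashi [16] used Banach limits, together with $\|x_{n+1}-x_n\|\to0$, to obtain strong convergence of Halpern's iteration. Our contribution is to match the weights of the mean to the viscosity recursion, so that the mean controls $\|x_n-q\|$ directly, where $q$ is the selected solution.

One misprint in [14] must be corrected. The variational inequality (3.8) there is stated for all $y\in C$. It is false in that form, and $y$ must range over the common solution set; see Remark 3.2.

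## 2. PRELIMINARIES

For a nonempty closed convex set $D\subset H$, the projection $P_Dv$ is the unique $z\in D$ such that

$$\langle v-z,y-z\rangle\le0\qquad(y\in D).\tag{2.1}$$

Adding two such inequalities gives

$$\|P_Dv-P_Dv'\|^2\le\langle P_Dv-P_Dv',v-v'\rangle.\tag{2.2}$$

**Definition 2.1** (Blum and Oettli [7]). A bi-function $\phi$ satisfies *Condition A* if, for all $x,y,z\in C$:

- $\phi(x,x)=0$;
- $\phi(x,y)+\phi(y,x)\le0$;
- $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- $\phi(x,\cdot)$ is convex and weakly lower semicontinuous.

Under Condition A, for every $v\in H$ and $r>0$ there is $z\in C$ with $\phi(z,y)+\frac1r\langle y-z,z-v\rangle\ge0$ for all $y\in C$ [7, 10]. This existence theorem is what makes (1.2) well defined. It is the only result we import, apart from Banach's contraction principle and elementary calculus and Hilbert space theory. The three lemmas below are essentially known, and we prove them in full.

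**Lemma 2.2** (cf. Combettes and Hirstoaga [10]). *Suppose that $\phi$ satisfies Condition A and $B$ is $\alpha$-inverse strongly monotone. For $x\in C$ and $0<r<2\alpha$, exactly one point $z=F_rx\in C$ satisfies*

$$\phi(z,y)+\tfrac1r\langle y-z,z-x\rangle+\langle y-z,Bx\rangle\ge0\qquad(y\in C).$$

*Moreover, $\operatorname{Fix}(F_r)=EP(\phi,B)$, the map $r\mapsto F_rx$ is continuous, and for $x,x'\in C$,*

$$\|F_rx-F_rx'\|^2\le\|x-x'\|^2-\Big(1-\frac r{2\alpha}\Big)\|(x-F_rx)-(x'-F_rx')\|^2.\tag{2.3}$$

*Proof.* For existence, take $v=x-rBx$ above. Let $z$ and $z'$ be solutions for $(x,r)$ and $(x',s)$. Test each inequality at the other solution and add. Since $\phi(z,z')+\phi(z',z)\le0$,

$$\Big\langle z-z',\frac{x-z}r-\frac{x'-z'}s\Big\rangle\ge\langle z-z',Bx-Bx'\rangle.\tag{2.4}$$

For $s=r$, put $e=(x-x')-(z-z')$. Then

$$\tfrac1r\langle z-z',e\rangle\ge\alpha\|Bx-Bx'\|^2-\langle e,Bx-Bx'\rangle\ge-\tfrac1{4\alpha}\|e\|^2.$$

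Expanding $\|x-x'\|^2=\|(z-z')+e\|^2$ gives (2.3), and with it uniqueness. For $x'=x$, (2.4) gives $\|z-z'\|\le|s/r-1|\,\|x-z\|$, which proves continuity. The fixed points are read off from the definition. $\square$

The next lemma is a form of the Baillon–Haddad theorem [5]. The Hessian argument appears in [6], and functions on open convex sets are treated in [13]. Here $C$ may have empty interior.

**Lemma 2.3.** *Suppose that $g:C\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $0<\lambda\le2/L$. Then $G_\lambda=P_C(I-\lambda\nabla g)$ is nonexpansive on $C$, and $\operatorname{Fix}(G_\lambda)=U$.*

*Proof.* By (2.1), $G_\lambda x=x$ means that $\langle\nabla g(x),y-x\rangle\ge0$ for all $y\in C$. By convexity, this is equivalent to $x\in U$.

Take $x\ne x'$ in $C$, and let $K$ be the convex hull of $x$, $x'$, $z=G_\lambda x$ and $z'=G_\lambda x'$. After a translation we may assume $0\in K$, so that $K$ has interior in its finite-dimensional span $E$. Put $A=I-\lambda P_E\nabla g$. By (2.2), $\|z-z'\|^2\le\langle z-z',Ax-Ax'\rangle$. It therefore suffices to show that $A$ is nonexpansive on $K$.

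Inside $K$, the gradient of $g|_K$ is $P_E\nabla g$. Mollify $g|_K$ at radius $\delta$ in $E$. On the convex set of points at distance more than $\delta$ from $E\setminus K$, this gives a smooth convex function $g_\delta$ with $L$-Lipschitz gradient. Its Hessian is symmetric with eigenvalues in $[0,L]$. Hence $\|I-\lambda\nabla^2g_\delta\|\le1$, and $I-\lambda\nabla g_\delta$ is nonexpansive on that set. Letting $\delta\to0$ shows that $A$ is nonexpansive on the interior of $K$, and by continuity on $K$. $\square$

**Lemma 2.4** (cf. Xu [21], Aoyama et al. [2]). *Let $\theta_n\in[0,1]$ with $\sum\theta_n=\infty$, let $\varepsilon_n\to0$, and let $\mu_n\ge0$ be summable. If real numbers $a_n$, of either sign, satisfy*

$$a_{n+1}\le(1-\theta_n)a_n+\theta_n\varepsilon_n+\mu_n,$$

*then $\limsup a_n\le0$.*

*Proof.* Given $\varepsilon>0$, choose $N$ such that $\varepsilon_n\le\varepsilon$ for $n\ge N$ and $\sum_{j\ge N}\mu_j\le\varepsilon$. By induction,

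$$a_n\le\varepsilon+|a_N|\prod_{j=N}^{n-1}(1-\theta_j)+\sum_{j=N}^{n-1}\mu_j\qquad(n\ge N).$$

The product tends to zero, so $\limsup a_n\le2\varepsilon$. $\square$

## 3. MAIN RESULTS

The standing assumptions on the data are those of [14], except that $B$ need not map into $C$.

**(B1)** $C$ is a nonempty closed convex set in the real Hilbert space $H$.

**(B2)** $g:C\to\mathbb R$ is convex, and $\nabla g$ is $L$-Lipschitz with $L>0$.

**(B3)** $B:C\to H$ is $\alpha$-inverse strongly monotone, and $\phi$ satisfies Condition A.

**(B4)** $f:C\to C$ is $k$-Lipschitz with $0\le k<1$.

**(B5)** $S:C\to C$ is directed nonexpansive.

**(B6)** $\Sigma=U\cap EP(\phi,B)\cap\operatorname{Fix}(S)$ is nonempty.

**Theorem 3.1.** *Assume (B1)–(B6) and (1.3). Let $\alpha_n\in[0,1]$, $r_n\in(0,2\alpha)$ and $\lambda_n\in(0,2/L]$ satisfy*

$$\alpha_n\to0,\qquad r_n\to r\in(0,2\alpha),\qquad\lambda_n\to\lambda\in(0,2/L].\tag{3.1}$$

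*Then the sequences $\{x_n\}$, $\{z_n\}$ and $\{w_n\}$ of (1.2) converge in norm to the unique point $q$ with $q=P_\Sigma f(q)$, and*

$$\langle q-f(q),y-q\rangle\ge0\qquad(y\in\Sigma).\tag{3.2}$$

A sequence of bounded variation converges, so (1.4) implies (3.1). The statement therefore contains [14, Theorem 3.1].

*Proof.* Define

$$W_n=S\circ\big(\alpha_nI+(1-\alpha_n)G_{\lambda_n}F_{r_n}\big),\qquad W=SG_\lambda F_r,$$

so that $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)W_nx_n$. By Lemmas 2.2 and 2.3, these mappings are nonexpansive and fix every point of $\Sigma$. For each $y\in C$,

$$\|W_ny-Wy\|\le\alpha_n\|y-G_\lambda F_ry\|+\|F_{r_n}y-F_ry\|+|\lambda_n-\lambda|\,\|\nabla g(F_ry)\|\to0.\tag{3.3}$$

**Step 1. $\operatorname{Fix}(W)=\Sigma$, and $q$ is well defined.**

Let $Wu=u$ and $p\in\Sigma$. Put $v=G_\lambda F_ru$, so that $Sv=u$. By (1.1), Lemma 2.3 and (2.3),

$$\|u-p\|^2+\|v-u\|^2\le\|v-p\|^2\le\|F_ru-p\|^2\le\|u-p\|^2-\Big(1-\frac r{2\alpha}\Big)\|u-F_ru\|^2.$$

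Hence $v=u=F_ru$. It follows that $G_\lambda u=u=Su$, that is, $u\in\Sigma$.

For $y\in C$, the function

$$\ell_y(x)=\|x-Wy\|^2-\|x-y\|^2$$

is continuous and *affine* in $x$. It is nonpositive on $\operatorname{Fix}(W)$, and $\ell_y(y)=\|y-Wy\|^2$. Therefore

$$\Sigma=\{x\in C:\ \ell_y(x)\le0\ \text{ for all }y\in C\}.\tag{3.4}$$

In particular, $\Sigma$ is closed and convex. The contraction $P_\Sigma f$ has a unique fixed point $q$, and (2.1) gives (3.2).

**Step 2. A mean of the iterates controls the error.**

Put $\theta_n=(1-k)\beta_n$ and $h=(f(q)-q)/(1-k)$. Then

$$\|x_{n+1}-q-\theta_nh\|=\|\beta_n(f(x_n)-f(q))+(1-\beta_n)(W_nx_n-q)\|\le(1-\theta_n)\|x_n-q\|.$$

By induction, $\|x_n-q\|\le\max\{\|x_1-q\|,\|h\|\}$. Squaring the same inequality gives

$$\|x_{n+1}-q\|^2-2\theta_n\langle h,x_{n+1}-q\rangle\le(1-\theta_n)\|x_n-q\|^2.\tag{3.5}$$

Now average the iterates with these same weights:

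$$m_1=x_1,\qquad m_{n+1}=(1-\theta_n)m_n+\theta_nx_{n+1}.$$

The means form a bounded sequence in $C$. For $a_n=\|x_n-q\|^2-2\langle h,m_n-q\rangle$, inequality (3.5) says exactly that $a_{n+1}\le(1-\theta_n)a_n$. By Lemma 2.4,

$$\limsup\|x_n-q\|^2\le2\limsup\langle h,m_n-q\rangle.\tag{3.6}$$

**Step 3. Every weak cluster point of $\{m_n\}$ lies in $\Sigma$.**

Fix $y\in C$ and put $d_n=\|x_n-y\|^2$, a bounded sequence. We have

$$\|x_{n+1}-Wy\|\le\|x_n-y\|+\|W_ny-Wy\|+\beta_n\|f(x_n)-Wy\|.$$

The last two terms tend to zero by (3.3) and (1.3). Squaring and subtracting $d_{n+1}$ gives

$$\ell_y(x_{n+1})\le d_n-d_{n+1}+\varepsilon_n,\qquad\text{with }\varepsilon_n\to0.$$

Put $b_n=\ell_y(m_n)+\theta_nd_n$. Since $\ell_y$ is affine,

$$\begin{aligned}b_{n+1}&=(1-\theta_n)\ell_y(m_n)+\theta_n\ell_y(x_{n+1})+\theta_{n+1}d_{n+1}\\&\le(1-\theta_n)b_n+\theta_n(\theta_nd_n+\varepsilon_n)+|\theta_{n+1}-\theta_n|\,d_{n+1}.\end{aligned}$$

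By (1.3), Lemma 2.4 applies and gives $\limsup\ell_y(m_n)\le\limsup b_n\le0$. So every weak cluster point $u$ of $\{m_n\}$ satisfies $\ell_y(u)\le0$. Since $u\in C$ and $y$ was arbitrary, (3.4) shows that $u\in\Sigma$.

**Step 4. Strong convergence.**

Choose a subsequence of $\{m_n\}$ that realizes the upper limit on the right of (3.6) and converges weakly, say to $u$. By Step 3 and (3.2),

$$\limsup\|x_n-q\|^2\le2\langle h,u-q\rangle\le0.$$

Thus $x_n\to q$. Both $z_n$ and $w_n$ are images of $x_n$ under nonexpansive mappings that fix $q$, so they also converge to $q$. $\square$

**Remark 3.2.** If (3.2) held for all $y\in C$, the choice $y=f(q)$ would force $f(q)=q$. This fails for the data

$$H=C=\mathbb R,\quad g(x)=x^2/2,\quad L=\alpha=1,\quad\phi=0,\quad B=0,\quad S=I,\quad f\equiv1,\tag{3.7}$$

where $\Sigma=\{0\}$. The version on $\Sigma$ is the one actually obtained in [14, (3.52)].

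**Remark 3.3.** The proof of $x_n\to q$ uses the form of $W_n$ only to establish three facts: the $W_n$ are nonexpansive self-mappings of $C$, they converge pointwise to $W$, and $\emptyset\ne\operatorname{Fix}(W)\subset\bigcap_n\operatorname{Fix}(W_n)$. For any mappings with these properties, under (B4) and (1.3), it shows that the viscosity iteration converges strongly to the fixed point of $P_{\operatorname{Fix}(W)}f$. Taking $W_n=W$ and $f$ constant recovers Wittmann's theorem [20].

**Remark 3.4.** The last condition in (1.3) cannot be deleted, even under (1.4). For the corresponding phenomenon in Halpern's iteration, see Suzuki [18]. Take the data (3.7) with $r_n=1$, $\alpha_n=1/n$ and $\lambda_n=2-1/n$. Let $\beta_n=n^{-1/2}$ for odd $n$ and $\beta_n=1/n$ for even $n$. The iterates are bounded as in Step 2, so $x_{n+1}=\beta_n-(1-\beta_n)x_n+O(1/n)$. For odd $n$, this gives

$$|x_{n+2}+1|\le(1-n^{-1/2})\,|x_n+1|+O(1/n).$$

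By Lemma 2.4, the iterates of odd index tend to $-1$, whereas $q=0$.

## 4. CONCLUSION

Once the scheme is written as a viscosity iteration with pointwise convergent mappings, the theorem of [14] follows from the two recursions for $a_n$ and $b_n$. The proof needs no asymptotic regularity, no residual estimates, no demiclosedness principle and no passage to a weak limit inside the bi-function. It also shows that, under (B1)–(B6) and (1.3), the conditions (1.4) can be replaced by the weaker conditions (3.1).

## REFERENCES

[1] M. Akatsuka, K. Aoyama, W. Takahashi, Mean Ergodic Theorems for a Sequence of Nonexpansive Mappings in Hilbert Spaces, *Sci. Math. Jpn.* 68 (2008), 233–239.

[2] K. Aoyama, Y. Kimura, W. Takahashi, M. Toyoda, Approximation of Common Fixed Points of a Countable Family of Nonexpansive Mappings in a Banach Space, *Nonlinear Anal.* 67 (2007), 2350–2360.

[3] K. Aoyama, F. Kohsaka, Viscosity Approximation Process for a Sequence of Quasinonexpansive Mappings, *Fixed Point Theory Appl.* 2014 (2014), 17.

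[4] J.-B. Baillon, Un Théorème de Type Ergodique pour les Contractions Non Linéaires dans un Espace de Hilbert, *C. R. Acad. Sci. Paris Sér. A* 280 (1975), 1511–1514.

[5] J.-B. Baillon, G. Haddad, Quelques Propriétés des Opérateurs Angle-Bornés et $n$-Cycliquement Monotones, *Israel J. Math.* 26 (1977), 137–150.

[6] H.H. Bauschke, P.L. Combettes, The Baillon–Haddad Theorem Revisited, *J. Convex Anal.* 17 (2010), 781–787.

[7] E. Blum, W. Oettli, From Optimization and Variational Inequalities to Equilibrium Problems, *Math. Student* 63 (1994), 123–145.

[8] H. Brézis, F.E. Browder, Nonlinear Ergodic Theorems, *Bull. Amer. Math. Soc.* 82 (1976), 959–961.

[9] R.E. Bruck, S. Reich, Nonexpansive Projections and Resolvents of Accretive Operators in Banach Spaces, *Houston J. Math.* 3 (1977), 459–470. (The identification of the fixed points of a composition in Step 1 is an argument of the kind used there.)

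[10] P.L. Combettes, S.A. Hirstoaga, Equilibrium Programming in Hilbert Spaces, *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

[11] P.-E. Maingé, Strong Convergence of Projected Subgradient Methods for Nonsmooth and Nonstrictly Convex Minimization, *Set-Valued Anal.* 16 (2008), 899–912.

[12] A. Moudafi, Viscosity Approximation Methods for Fixed-Points Problems, *J. Math. Anal. Appl.* 241 (2000), 46–55.

[13] P. Pérez-Aros, E. Vilches, An Enhanced Baillon–Haddad Theorem for Convex Functions on Convex Sets, arXiv:1904.04885.

[14] O. Ramatebele, M.G. Sangago, A.R. Tufa, A Common Solution of Constrained Convex Minimization Problem, Generalized Equilibrium Problem and Fixed Point Problem of Directed Nonexpansive Mappings, *Adv. Fixed Point Theory* 16 (2026), 8.

[15] M.G. Sangago, T.T. Dana, W.W. Kassu, Viscosity Approximation of a Common Solution of Fixed Point, Generalized Equilibrium and Constrained Convex Minimization Problems, *Adv. Fixed Point Theory* 15 (2025), 19.

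[16] N. Shioji, W. Takahashi, Strong Convergence of Approximated Sequences for Nonexpansive Mappings in Banach Spaces, *Proc. Amer. Math. Soc.* 125 (1997), 3641–3645.

[17] E. Sulaver, Strong Viscosity Convergence and Weight-Dependent Rates for Countable $W$-Mapping Systems, arXiv:2612.42517.

[18] T. Suzuki, Reich's Problem Concerning Halpern's Convergence, *Arch. Math.* 92 (2009), 602–613.

[19] M. Tian, L. Liu, Iterative Algorithms Based on the Viscosity Approximation Method for Equilibrium and Constrained Convex Minimization Problem, *Fixed Point Theory Appl.* 2012 (2012), 201.

[20] R. Wittmann, Approximation of Fixed Points of Nonexpansive Mappings, *Arch. Math.* 58 (1992), 486–491.

[21] H.K. Xu, Iterative Algorithms for Nonlinear Operators, *J. Lond. Math. Soc.* 66 (2002), 240–256.

[22] H.K. Xu, Viscosity Approximation Methods for Nonexpansive Mappings, *J. Math. Anal. Appl.* 298 (2004), 279–291.

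[23] M. Yazdi, A New Iterative Method for Generalized Equilibrium and Constrained Convex Minimization Problems, *Ann. Univ. Mariae Curie-Skłodowska Sect. A* 74 (2020), 81–99.
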